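# Minimax Regret for Risk-Sensitive Non-Parametric Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-parametric bandits whose arms are valued by *Cumulative Prospect Theory (CPT)*. For known noise laws, Dey, Bhore and Ghosh proved regret $\widetilde O(\sqrt{TD\ell})$, where $D$ is the Eluder dimension of the mean class and $\ell$ is its log-covering number. Under a mild continuity condition on the noise, we improve this to
$$\widetilde O\Big(\sup_{0<x\le1}\,x\min\Big\{T,\frac{D}{\psi(x/\sqrt\ell)}\Big\}\Big),$$
where $\psi$ measures the squared Hellinger separation between shifts of the noise. Up to logarithms, this bound is never larger than the earlier one. For uniform or truncated Gaussian noise it is $\widetilde O(D\sqrt\ell)$, for every function class and every probability weight. We prove a matching lower bound for each fixed noise law.

We then treat unknown noise CDFs and show that the costs of learning the mean and the noise add. Under the assumptions of the earlier work, the mean class disappears from the $\sqrt T$ term. For Matérn kernels, this recovers the known-CDF regret exponent with a learned CDF.

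## 1 Introduction

CPT [TK92] values a random reward after distorting its tail probabilities. Arms with equal means can therefore have very different values, and a bandit algorithm needs information about the whole reward law. CPT bandits were first studied for finitely many arms and for linear means [KPG+16].

Dey, Bhore and Ghosh [DBG26] allow an arbitrary mean class $\mathcal F$ and known arm-dependent noise CDFs. Their main theorem gives regret
$$\widetilde O\Big(\sqrt{T\dim_E(\mathcal F,T^{-2})\log N(\mathcal F,T^{-2})}\Big),\tag{1}$$
which is the risk-neutral rate of [RVR13]. Their algorithm uses the noise CDF to evaluate arms, but learns the mean by least squares.

Existing refinements of (1) use the noise variance. For variance $\sigma^2$, [Pac24] obtains $\widetilde O(\sigma\sqrt{TD\log|\mathcal F|}+D\log|\mathcal F|)$, even with contexts; see also [WOA+24, JQRW24]. These bounds grow as $\sqrt T$ whenever $\sigma>0$. For linear contextual bandits with a known tight noise bound, [XL26] obtains logarithmic regret under a persistent-excitation condition. This leaves the following question.

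> *What is the optimal CPT regret as a function of the Eluder dimension, the covering number and the noise law?*

We answer it up to logarithmic factors. The answer is in general not a function of the product $D\ell$. The Eluder dimension counts the arms that must be measured, while the entropy sets the precision of each measurement.

### 1.1 Summary of contributions

**A sharper general bound.** Theorem 1 replaces (1) by a bound that depends on the noise law. It needs no linearity or convexity of $\mathcal F$ and no continuity of the weight. Table 1 gives examples.

**Matching lower bound.** Theorem 2 shows that the dependence on $T$, $D$ and $\ell$ is jointly optimal for each fixed noise law.

**Random-precision algorithm.** Our algorithm repeats each selected arm a random, heavy-tailed number of times. It does not need to know $D$ or $\ell$.

**Unknown noise.** Theorem 3 replaces the joint mean–noise complexities in [DBG26, Theorem 2] by separate ones. Theorem 4 gives optimal rates for Tversky–Kahneman weights when only the CPT values are modeled.

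| Noise density | $\psi(x)$ | Bound (1) | Minimax regret |
|---|---|---|---|
| $\propto(s^2-z^2)_+^{\alpha-1}$, $0<\alpha<1$ | $x^\alpha$ | $\sqrt{TD\ell}$ | $D\ell^{\alpha/2}$ |
| Uniform or truncated Gaussian | $x$ | $\sqrt{TD\ell}$ | $D\sqrt\ell$ |
| $\propto(s^2-z^2)_+^{\alpha-1}$, $1<\alpha<2$ | $x^\alpha$ | $\sqrt{TD\ell}$ | $D^{1/\alpha}\sqrt\ell\,T^{1-1/\alpha}$ |
| Finite Fisher information | $x^2$ | $\sqrt{TD\ell}$ | $\sqrt{TD\ell}$ |

*Table 1. Rates for a fixed bounded noise law, up to constants and logarithms, in the parameter range of Theorem 2. All regret entries are capped at $T$.*

## 2 Problem Formulation

We use the model of [DBG26], scaled so that all candidate rewards lie in $[-1,1]$. In round $t$ the learner selects $a_t\in\mathcal A$ and observes $r_t=f^*(a_t)+\xi_t$, where $f^*$ belongs to a known class $\mathcal F$. Given the past and $a_t=a$, the noise has a fixed mean-zero law $P_a$. Let $P_a^y$ denote its shift by $y$.

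Fix a nondecreasing weight $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. A reward law $P$ has value
$$\mathcal V(P)=\int_0^\infty w(P(r>z))\,dz-\int_0^\infty w(P(r\le -z))\,dz .$$
Write $\mathcal V_a(y)=\mathcal V(P_a^y)$. This function is $2$-Lipschitz in $y$ [KPG+16, DBG26].

**CPT Regret.** Let $V(a)$ be the true value of arm $a$, and let $a^*$ maximize it. The regret is
$$R(T)=\sum_{t=1}^T\big(V(a^*)-V(a_t)\big)\le 2T.$$

**Noise separation.** With $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, define
$$\psi(x)=\inf_{a\in\mathcal A}\ \inf_{|y|\ge x}H^2(P_a,P_a^y).$$
Our sharp upper bound assumes that, for some $A\ge1$ and $\kappa>0$,
$$\mathrm{TV}(P_a,P_a^y)\le A|y|^\kappa\qquad\text{for all }a,y.\tag{A}$$
This allows discontinuous and unbounded densities. Any family of densities of uniformly bounded variation satisfies it.

Throughout, $T\ge256$, and $\widetilde O$ hides powers of $\log(T/\delta)$. As in [DBG26], we assume that the required maximizers exist.

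## 3 Random-precision CPT bandits (`RPCB`)

**Design Philosophy.** The Eluder dimension applies to functions that are $\varepsilon$-close in Euclidean norm on up to $D$ past arms. Measuring each arm to precision $\varepsilon/\sqrt D$ guarantees this, but is wasteful when $\ell\ll D$. It suffices to measure most arms to precision about $\varepsilon/\sqrt\ell$ and a random few more finely. Heavy-tailed sample sizes provide this mixture for all $\varepsilon$, $D$ and $\ell$ at once.

**Modular Design.** We allow $J\in\{1,2\}$ unknown components $f_j^*\in\mathcal F_j$. Each $\mathcal F_j$ is a known class of maps from $\mathcal A$ to a metric space, whose distance we write as $|z-z'|$. We require two properties.

- *Stability.* We have $V(a)=v_a(f_1^*(a),\dots,f_J^*(a))$, where $v_a$ is known and $|v_a(z)-v_a(z')|\le\max_jL_j|z_j-z_j'|$ on candidate values.
- *Estimability.* From $m$ pulls of any arm $a$, a known estimator is within $\rho_j(m)$ of $f_j^*(a)$ with probability at least $3/4$. The known sequence $\rho_j(m)$ is nonincreasing and tends to zero.

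For known noise, take $J=1$, $\mathcal F_1=\mathcal F$, $v_a=\mathcal V_a$ and $L_1=2$.

> **Algorithm 1: `RPCB`**
>
> Set $\Lambda=\lceil8\log(8T/\delta)\rceil$ and $\mathcal C_j=\mathcal F_j$. For blocks $i=1,2,\dots$, until $T$ pulls have been made:
>
> 1. Let $\overline V(a)$ and $\underline V(a)$ be the supremum and infimum of $v_a(f_1(a),\dots,f_J(a))$ over $f_j\in\mathcal C_j$.
> 2. Set $\mathcal A_i=\{a:\overline V(a)\ge\sup_b\underline V(b)\}$.
> 3. Choose $a_i\in\mathcal A_i$ maximizing $\overline V-\underline V$. Call the maximum $W_i$.
> 4. Draw $U_i$ uniformly from $(0,1)$ and set $m_i=\min\{i,\lfloor1/U_i\rfloor\}$.
> 5. Pull $a_i$ in $\Lambda$ groups of $m_i$ pulls. Estimate each $f_j^*(a_i)$ from each group.
> 6. Keep $f\in\mathcal C_j$ exactly when more than half of the estimates of $f_j^*(a_i)$ lie within $\rho_j(m_i)$ of $f(a_i)$.
>
> If some $\mathcal C_j$ becomes empty, play arbitrarily from then on.

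**Computational Complexity.** Our guarantees are statistical. Steps 1–3 can be computationally hard for a general class.

## 4 Main Results

**Complexity Measure.** We recall the following definition from [RVR13].

**Definition 1 (Eluder dimension).** An arm $a$ is $\varepsilon$-independent of $a_1,\dots,a_n$ if some $f,f'\in\mathcal F$ satisfy
$$\sum_{i\le n}|f(a_i)-f'(a_i)|^2\le\varepsilon^2\quad\text{and}\quad|f(a)-f'(a)|>\varepsilon.$$
The dimension $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of a sequence in which, for one $\varepsilon'\ge\varepsilon$, each arm is $\varepsilon'$-independent of its predecessors.

Let $N(\mathcal F,\varepsilon)$ be the covering number in the uniform distance. Put
$$D=\max\{1,\dim_E(\mathcal F,T^{-2})\},\qquad \ell=\min\{D,\,1+\log N(\mathcal F,T^{-2})\},$$
and define
$$\mathfrak R(T,D,\ell)=\sup_{0<x\le1}\,x\min\Big\{T,\frac{D}{\psi(x/\sqrt\ell)}\Big\}.$$

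### 4.1 Regret for `RPCB`

**Theorem 1 (General regret).** *Suppose the noise laws are known. Each of the following holds with probability at least $1-\delta$.*

*(a) Under (A), `RPCB` with the likelihood estimator of Lemma C.2 satisfies*
$$R(T)\le\widetilde O\big(\mathfrak R(T,D,\ell)\big).$$
*The constant depends only on $A$ and $\kappa$.*

*(b) For arbitrary noise laws with variances at most $\sigma^2$, `RPCB` with the sample mean satisfies $R(T)\le\widetilde O(D+\sigma\sqrt{TD\ell})$.*

**Remark 1 (Comparison with (1)).** Every noise family satisfies $\psi(x)\ge x^2/9$ on $(0,1]$, so $\mathfrak R\le3\sqrt{TD\ell}$. Theorem 1 therefore recovers (1) up to logarithms. It improves the power of $T$ in the first three rows of Table 1.

*Proof Strategy.* Fix an accuracy $\varepsilon$. Mark the blocks in which the selected arm has width above $\varepsilon$ and $U_i$ is small. A supermartingale argument shows that all surviving functions are $\varepsilon$-close on the marked arms. These arms thus form an Eluder sequence, and there are at most $D$ of them.

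**Theorem 2 (Matching lower bound).** *There is a universal constant $C$ with the following property. Fix any weight $w$ and any mean-zero noise law supported in $[-1/6,1/6]$, common to all arms. Let $D$ be an integer with $C\log(DT)\le\ell\le D/C$. Then there is a class $\mathcal F$ on a finite arm set, with $\log|\mathcal F|\le\ell$ and $\dim_E(\mathcal F,\varepsilon)\le D$ for all $\varepsilon>0$, such that every algorithm satisfies*
$$\max_{f^*\in\mathcal F}\mathbb E R(T)\ge\frac{\mathfrak R(T,D,\ell)}{C\log^2D}.$$

**Remark 2.** The support condition only leaves room for the mean to vary while rewards stay in $[-1,1]$. Optimality is in the worst case over classes with the given complexities; a particular class may be easier. For noise with finite Fisher information, Theorem 2 shows that (1) admits no polynomial improvement. In that case our upper bound has more logarithmic factors than (1).

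### 4.2 Extension: Learning the Noise CDF Online

We now adopt the assumptions of [DBG26, Theorem 2]. The map from arms to noise CDFs belongs to a known class $\mathcal H$. Every candidate noise law has mean zero, support $[-s,s]$, and density between $p_{\min}>0$ and $p_{\max}$ on that support.

Measure distances between CDFs in the Kolmogorov metric, and put
$$D_{\mathcal H}=\max\{1,\dim_E(\mathcal H,1/T)\},\qquad \ell_{\mathcal H}=\min\{D_{\mathcal H},\,1+\log N(\mathcal H,1/T)\}.$$

**Theorem 3 (Learned noise).** *Run `RPCB` with the mean and the noise CDF as its two components. With probability at least $1-\delta$,*
$$R(T)\le\widetilde O\Big(\frac{\sqrt{TD_{\mathcal H}\ell_{\mathcal H}}}{p_{\min}}+\frac{D\sqrt\ell}{p_{\min}}+\frac{p_{\max}D_{\mathcal H}\sqrt{\ell_{\mathcal H}}}{p_{\min}^2}+D+D_{\mathcal H}\Big).$$

**Remark 3.** The leading terms in [DBG26, Theorem 2] are
$$\frac{p_{\max}}{p_{\min}}\sqrt{TD\log N(\mathcal F,T^{-2})}+\frac1{p_{\min}}\sqrt{TD_{\rm joint}\log N_{\rm opt}}.$$
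Here $D_{\rm joint}$ and $N_{\rm opt}$ are the Eluder dimension and upper-density covering number of the joint class $\mathcal F\times\mathcal H$. They dominate the corresponding quantities for $\mathcal H$ (Appendix C.3). Theorem 3 removes the first $\sqrt T$ term and removes $\mathcal F$ from the second. The remaining terms contain no explicit power of $T$.

### 4.3 Extension: No Noise Model

One may instead model the CPT values directly. Consider a nondecreasing Tversky–Kahneman weight
$$w(p)=\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}}$$
with fixed $\gamma\in(0,1]$, and let $\beta=\min\{\gamma,1/2\}$.

**Theorem 4 (Regret without a noise model).** *Let the reward laws on $[-1,1]$ be arbitrary and unknown, subject only to $V\in\mathcal F$. With probability at least $1-\delta$, `RPCB` with the empirical CPT value satisfies*
$$R(T)\le\widetilde O\big(\min\{T,\sqrt D\,\ell^{\beta}T^{1-\beta}\}\big).$$
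*For $C\log(DT)\le\ell\le D/C$, this rate is minimax optimal up to logarithms.*

## 5 Special cases: Linear & Kernel CPT bandits

Consider the unknown noise family of [DBG26], with densities
$$\frac1{2s}\Big[1+\langle u,\phi(a)\rangle\Big(\frac{z^2}{s^2}-\frac13\Big)\Big]\mathbf 1\{|z|\le s\}.$$
Here $u$ and $\phi(a)$ lie in the unit ball of $\mathbb R^{d'}$, the map $\phi$ is known, and $s$ is fixed.

**Corollary 5.** *For this noise family, the following bounds are attainable with probability at least $1-\delta$.*

*(a) For norm-bounded linear means and arms in $\mathbb R^d$, $R(T)=\widetilde O(d'\sqrt T+d^{3/2})$.*

*(b) Let $\mathcal F$ be a fixed Matérn-$\nu$ RKHS ball on $[0,1]^d$, under the spectral conditions used in [DBG26]. Then*
$$R(T)=\widetilde O\Big(d'\sqrt T+T^{\min\left\{\frac{3d}{2\nu+3d},\ \frac{\nu+d}{2\nu+d}\right\}}\Big).$$

Part (a) improves the rate $\widetilde O((d+d')\sqrt T)$ of [DBG26]. That paper leaves open whether its known-CDF Matérn exponent $(\nu+d)/(2\nu+d)$ survives learning the CDF. For fixed $d'$, part (b) attains this exponent for every $\nu$ and improves it when $\nu>d/2$. It gives $\widetilde O(\sqrt T)$ when $\nu\ge3d/2$.

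## 6 Conclusion

Under (A), we have determined the minimax CPT regret up to logarithms in terms of the Eluder dimension, the entropy and the noise law. The same algorithm separates the costs of learning the mean and the noise. It remains open to sharpen the logarithms, to remove (A) from the characterization, and to handle changing contexts, where arms cannot be repeated.

## A Other Related Works

Fast estimation in non-regular location families is classical [IH81], as is the Hellinger modulus [DL91]. Two-point rates are not attainable for every location family [CV25]. Condition (A) lets a standard likelihood argument attain them up to a logarithm.

Drawing measurement accuracies at random is the idea of precision sampling [AKO11]. Subsampling for Eluder classes appears in [WSY20], and heavy-tailed action durations appear in [DOB21]. Selecting the most uncertain plausible arm is standard (see [LS22]), as is majority amplification in a metric space (see [HS16]). The potential in our lower bound resembles the density-restoring argument of [GPW17]. Modeling a risk measure directly was studied for elicitable measures and linear classes in [SM22].

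## B Technical Details for Section 4

All our upper bounds follow from one proposition. Let
$$n_j(\varepsilon)=\min\{m\ge1:\rho_j(m)\le\varepsilon\}.$$
Call a pair $(D,\ell)$ *admissible* for $(\mathcal F_j,\varepsilon)$ if:

- $D$ is an integer with $D\ge\max\{1,\dim_E(\mathcal F_j,\varepsilon)\}$;
- either $\ell=D$, or $1+\log N(\mathcal F_j,\varepsilon/(8\sqrt D))\le\ell\le D$.

Choose an admissible pair for each $j$ and $\varepsilon$, and define
$$Q_j(\varepsilon)=\sup_{k\in[\ell,D]}\frac{D\ell}{k}\,n_j\Big(\frac{\varepsilon}{8\sqrt k}\Big).$$
Taking $k=\ell$ shows that $Q_j(\varepsilon)\ge D$.

**Proposition B.1.** *Fix $x_0\in[1/T,1]$. With probability at least $1-\delta$,*
$$R(T)\le2x_0T+72\Lambda^5\sum_{j\le J}\ \sup_{x_0\le x\le1}x\min\{T,Q_j(x/L_j)\}.$$

For the analysis, let the algorithm complete $T$ blocks, continuing past the horizon if necessary.

### B.1 Counting wide blocks

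Call block $i$ *$(j,\varepsilon)$-wide* if, at its start, some $f,f'\in\mathcal C_j$ satisfy $|f(a_i)-f'(a_i)|>\varepsilon$.

**Lemma B.2.** *Fix $j$ and $\varepsilon$. With probability at least $1-2e^{-\Lambda/2}$, at most $6\Lambda^2Q_j(\varepsilon)$ blocks are $(j,\varepsilon)$-wide.*

*Proof.* Drop the index $j$, and write $Q=Q(\varepsilon)$ and $\vartheta=D/(\Lambda Q)\le1$. *Mark* block $i$ if it is wide, $i\ge Q$, and $U_i\le\vartheta$. The arm and its wideness are determined before $U_i$ is drawn. Hence, given the past and the event that $i$ is marked, $U_i'=U_i/\vartheta$ is uniform on $(0,1)$.

*Step 1: precision of a marked block.* Put $k_i=\min\{D,\Lambda\ell/U_i'\}\in[\ell,D]$. By the definition of $Q$,
$$\frac1{U_i}=\frac{\Lambda Q}{DU_i'}\ge\frac{\Lambda\ell}{k_iU_i'}\,n\Big(\frac\varepsilon{8\sqrt{k_i}}\Big)\ge n\Big(\frac\varepsilon{8\sqrt{k_i}}\Big).$$
Also $i\ge Q\ge n(\varepsilon/(8\sqrt{k_i}))$. Since $n$ is integer-valued, $\rho(m_i)\le\varepsilon/(8\sqrt{k_i})$.

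Two majorities share an estimate. Any $f,f'$ that survive the block therefore satisfy
$$|f(a_i)-f'(a_i)|\le\frac{\varepsilon}{4\sqrt{k_i}}.\tag{2}$$

*Step 2: closeness of survivors.* We claim that the following holds with probability at least $1-e^{-\Lambda}$. For each $r\le D$, any $f,f'$ that survive the set $I$ of the first $r$ marked blocks satisfy
$$\sum_{i\in I}|f(a_i)-f'(a_i)|^2\le\varepsilon^2.\tag{3}$$

If $\ell=D$, then $k_i=D$ and (3) follows from (2). Otherwise fix an $\varepsilon/(8\sqrt D)$-cover of size $N\le e^{\ell-1}$. For each pair $g,g'$ in the cover, define
$$y_i=\frac{4|g(a_i)-g'(a_i)|^2}{\varepsilon^2},\qquad u_i=\Lambda\ell\,y_i\,\mathbf 1\{y_i>1/D\}.$$
These numbers are determined before $U_i$ is drawn. Since $(1-u)_+e^u\le1$, the process
$$Z_t=\prod_{i\le t,\ i\text{ marked}}\mathbf 1\{U_i'\ge u_i\}\,e^{u_i}$$
is a nonnegative supermartingale starting at one. By Ville's inequality, $Z_t<e^{\Lambda\ell}$ for all $t$ and all pairs, except with probability $N^2e^{-\Lambda\ell}\le e^{-\Lambda}$.

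Work on this event. Take survivors $f,f'$ and their cover elements $g,g'$. For $i\in I$, inequality (2) gives $|g(a_i)-g'(a_i)|\le\varepsilon/(2\sqrt{k_i})$. Therefore
$$y_i\le\frac1{k_i}=\max\Big\{\frac1D,\frac{U_i'}{\Lambda\ell}\Big\},$$
which implies $U_i'\ge u_i$. All the indicators indexed by $I$ equal one, so $\sum_Iu_i<\Lambda\ell$.

The terms $y_i>1/D$ thus sum to at most one. The other terms also sum to at most one, because $|I|\le D$. By the triangle inequality,
$$\Big(\sum_{i\in I}|f(a_i)-f'(a_i)|^2\Big)^{1/2}\le\frac\varepsilon{\sqrt2}+\sqrt D\cdot\frac{2\varepsilon}{8\sqrt D}<\varepsilon .$$
This proves (3).

*Step 3: counting.* Suppose that $D+1$ blocks are marked. Each is wide, and its witnesses survived the earlier blocks. By (3), the first $D+1$ marked arms form an $\varepsilon$-independent sequence, which is impossible. So at most $D$ blocks are marked.

Each wide block with $i\ge Q$ is marked with conditional probability $\vartheta$. Let $E=\lceil4\Lambda^2Q\rceil$, so that $E\vartheta\ge4\Lambda D$. The probability that $E$ such blocks occur and at most $D$ are marked is at most
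$$\Pr\{\mathrm{Bin}(E,\vartheta)\le D\}\le e^{-E\vartheta/8}\le e^{-\Lambda/2}.$$
Outside the two failure events, there are at most $Q+E\le6\Lambda^2Q$ wide blocks. ∎

### B.2 Proof of Proposition B.1

We use three events.

1. Every $f_j^*$ survives all blocks. By Hoeffding's inequality, this fails with probability at most $2Te^{-\Lambda/8}$.
2. For every integer $B\le T$, $\sum_{i\le B}m_i\le3\Lambda B$. For fixed $B$, the variables $m_i/B$, $i\le B$, are independent and lie in $[0,1]$. Their means sum to at most $1+\log T\le\Lambda$, so $\mathbb E\exp(\sum_{i\le B}m_i/B)\le e^{(e-1)\Lambda}$. By Markov's inequality and a union bound, the event fails with probability at most $Te^{-\Lambda}$.
3. Lemma B.2 holds for every $j$ at $\varepsilon=x/L_j$, for all $x\in\{x_0,2x_0,4x_0,\dots\}\cap(0,1]$. There are at most $\min\{T,\Lambda\}$ such $x$, so this fails with probability at most $4Te^{-\Lambda/2}$.

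The failure probabilities sum to less than $\delta$. Work on the intersection of the three events.

We have $a^*\in\mathcal A_i$, and so
$$V(a_i)\ge\overline V(a_i)-W_i\ge\underline V(a^*)-W_i\ge V(a^*)-2W_i.$$
The sets $\mathcal C_j$ shrink. Hence the sets $\mathcal A_i$ shrink and $W_i$ is nonincreasing.

If $W_i>x$, stability shows that block $i$ is $(j,x/L_j)$-wide for some $j$. For each $x$ in the grid, the blocks with $W_i>x$ thus form an initial segment of length at most $6\Lambda^2\sum_jQ_j(x/L_j)$. Block $i$ uses $\Lambda m_i$ pulls. By the second event, the number of rounds up to $T$ with gap above $2x$ is at most
$$18\Lambda^4\sum_j\min\{T,Q_j(x/L_j)\}.$$
Every gap above $2x_0$ lies in $(2x,4x]$ for a grid point $x$. Summing over the grid proves the proposition. ∎

## C Omitted Proofs from Section 4

### C.1 Location estimation

**Lemma C.1.** *For $0<x\le1$, $\psi(x)\ge x^2/9$. For $x>0$ and $u\ge1$, $\psi(ux)\le4u^2\psi(x)$.*

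*Proof.* The laws $P_a$ and $P_a^y$ are supported in one interval of length $2+|y|$, and their means differ by $|y|$. Hence $H\ge\mathrm{TV}\ge|y|/(2+|y|)$, which gives the first claim.

Shift invariance and the triangle inequality give $H(P_a,P_a^{\lceil u\rceil y})\le\lceil u\rceil H(P_a,P_a^y)$. Taking the infimum over $a$ and $|y|\ge x$ gives the second. ∎

**Lemma C.2.** *Under (A), the mean is estimable with $n(\varepsilon)\le C\log(2/\varepsilon)/\psi(\varepsilon/2)$ for $0<\varepsilon\le1$, where $C=C(A,\kappa)$.*

*Proof.* Given $m$ pulls, maximize the likelihood over a grid of $[-1,1]$ with spacing $\zeta_m=(8Am)^{-1/\kappa}$. Let $z_0$ be the grid point nearest to the true mean. By (A), the sample law is within total variation $1/8$ of $(P_a^{z_0})^{\otimes m}$.

Put $\eta_m=C_1\log(em)/m$ and $\omega_m=\inf\{x:\psi(x)\ge\eta_m\}$, with $\inf\emptyset=\infty$. Consider a grid point $z$ with $|z-z_0|>\omega_m$. Apply Markov's inequality to the square root of the likelihood ratio. Under $z_0$, the likelihood at $z$ is at least that at $z_0$ with probability at most
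$$\big(1-\tfrac12H^2(P_a^z,P_a^{z_0})\big)^m\le e^{-m\eta_m/2}.$$
The grid has polynomial size in $m$, so these probabilities sum to at most $1/8$ for large $C_1=C_1(A,\kappa)$. We may therefore take $\rho(m)=\zeta_m+\omega_m$, which is nonincreasing.

Now let $m=\lceil C_2\log(2/\varepsilon)/\psi(\varepsilon/2)\rceil$ with $C_2$ large. Since $\psi(\varepsilon/2)\ge\varepsilon^2/36$, we have $\eta_m\le\psi(\varepsilon/2)$, and hence $\omega_m\le\varepsilon/2$. Since $H^2\le2\,\mathrm{TV}$, we also have $1/m\le\psi(\varepsilon/2)\le2A(\varepsilon/2)^\kappa$. This gives $\zeta_m\le\varepsilon/2$. ∎

### C.2 Proof of Theorem 1

Since $\psi\le2$, we have $\mathfrak R\ge\min\{T,D/2\}$. Both claims are thus trivial if $D>T$.

Otherwise take $x_0=1/T$. For $x\ge x_0$ we have $x/(16\sqrt D)\ge T^{-2}$, so $(D,\ell)$ is admissible at $\varepsilon=x/2$.

(a) Apply Lemma C.2, and then Lemma C.1 with $u=32\sqrt{k/\ell}$:
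$$Q(x/2)\le C\log T\sup_{k\in[\ell,D]}\frac{D\ell}{k\,\psi(x/(32\sqrt k))}\le\frac{C'D\log T}{\psi(x/\sqrt\ell)}.$$
Proposition B.1 gives the claim.

(b) Chebyshev's inequality gives $\rho(m)=2\sigma/\sqrt m$. Hence $Q(x/2)\le D+CD\ell\sigma^2/x^2$. Apply Proposition B.1 and the inequality $\min\{xT,K/x\}\le\sqrt{TK}$. ∎

**Entries of Table 1.** Consider the density proportional to $(s^2-z^2)^{\alpha-1}$ on $(-s,s)$, with $0<\alpha<2$. A small shift $y>0$ uncovers an edge strip of mass of order $y^\alpha$, so $H^2\gtrsim y^\alpha$. Conversely, points within $2y$ of an edge contribute $O(y^\alpha)$ to $H^2$. The other points contribute $O(y^2\int_y^su^{\alpha-3}du)=O(y^\alpha)$. Thus $\psi(x)\asymp x^\alpha$.

For uniform and truncated Gaussian noise, the edge strip gives $H^2\gtrsim y$, and bounded variation gives $H^2\lesssim y$. Finite Fisher information $I$ gives $H^2\le Iy^2/4$, matching Lemma C.1. In all cases (A) follows from $\mathrm{TV}\le H$. The table follows by maximizing $x\min\{T,D\ell^{\alpha/2}x^{-\alpha}\}$ over $x\le1$.

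### C.3 Proof of Theorem 3

Let $\mathcal V^h(y)$ be the value of a reward with mean $y$ and noise CDF $h$. The lemma "Stability without a smooth weight" in [DBG26] shows that, under the present assumptions,
$$|\mathcal V^h(y)-\mathcal V^{h'}(y')|\le2|y-y'|+\frac2{p_{\min}}\|h-h'\|_\infty .$$
Stability therefore holds with $L_1=4$ and $L_2=4/p_{\min}$.

From $m$ pulls, estimate the mean by $\hat y=\max_ir_i-s$. Its error exceeds $z$ with probability at most $e^{-mp_{\min}z}$. So, with probability at least $7/8$, the error is at most
$$\rho_1(m)=\frac3{p_{\min}m}.$$
Estimate the noise CDF by the empirical CDF of the residuals $r_i-\hat y$. The true CDF is $p_{\max}$-Lipschitz. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $3/4$ the error is at most
$$\rho_2(m)=\frac2{\sqrt m}+\frac{3p_{\max}}{p_{\min}m}.$$

Set $x_0=\max\{2,32\sqrt{D_{\mathcal H}}/p_{\min}\}/T$. The theorem is trivial if $x_0>1$ or $D>T$. Otherwise, for $x\ge x_0$, the pairs $(D,\ell)$ and $(D_{\mathcal H},\ell_{\mathcal H})$ are admissible at $x/L_1$ and $x/L_2$, respectively. Substituting the two radii gives
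$$Q_1(x/L_1)\le D+\frac{CD\sqrt\ell}{p_{\min}x},$$
$$Q_2(x/L_2)\le D_{\mathcal H}+\frac{CD_{\mathcal H}\ell_{\mathcal H}}{p_{\min}^2x^2}+\frac{Cp_{\max}D_{\mathcal H}\sqrt{\ell_{\mathcal H}}}{p_{\min}^2x}.$$
Proposition B.1 completes the proof. ∎

**Comparison in Remark 3.** Fix one mean function. Kolmogorov distance is shift invariant, so $\mathcal H$ embeds isometrically in the joint class. This compares the Eluder dimensions.

Two densities below a common envelope of mass at most $1+1/T$ are within total variation $1/T$. Choosing one member of $\mathcal H$ per envelope gives $N(\mathcal H,1/T)\le N_{\rm opt}$.

### C.4 Upper bound in Theorem 4

Take the CPT value itself as the only component, so $L_1=1$.

The map $(u,v)\mapsto u/(u+v)^{1/\gamma}$ is Lipschitz on $\{u+v\ge1\}\cap[0,1]^2$. The map $z\mapsto z^{2\gamma}$ is $2\beta$-Hölder on $[0,1]$. Therefore
$$|w(p)-w(p')|\le C\big(|\sqrt p-\sqrt{p'}|^{2\beta}+|\sqrt{1-p}-\sqrt{1-p'}|^{2\beta}\big).$$

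An empirical frequency $\hat p$ from $m$ samples satisfies $\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le1/m$. Apply Jensen's inequality and integrate over the two tails. The empirical CPT value then has expected error at most $Cm^{-\beta}$, so Markov's inequality gives $\rho(m)=C'm^{-\beta}$.

The claim is trivial if $D>T$. Otherwise $(D,\ell)$ is admissible for $1/T\le x\le1$, and
$$Q(x)\le CD^{1/(2\beta)}\ell\,x^{-1/\beta}.$$
Proposition B.1 with $x_0=1/T$ gives the bound. ∎

## D Lower Bounds

Both lower bounds use one construction. Each function has a single good arm, whose identity is weakly encoded in the rewards of the other arms.

**Proposition D.1.** *There is a universal constant $C$ such that the following holds. Let*
$$C\log(DT)\le\ell\le k\le D/C,\qquad 0<2\Delta\le b\le\sqrt k\,\Delta.$$
*Let $P_0,P_1,P_2$ be reward laws with CPT values $v$, $v+\Delta$, $v+b$, and assign them to arms labeled $0$, $\Delta$, $b$, respectively. There is a class of at most $e^\ell$ labelings of a finite arm set, with Eluder dimension at most $D$ at every scale, on which every algorithm satisfies*
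$$\max_f\mathbb ER(T)\ge\frac bC\min\Big\{T,\frac{D\ell}{k\,H^2(P_0,P_1)\log^2D}\Big\}.$$

### D.1 Construction

Set $K=\lfloor e^\ell\rfloor$, $q=200k/D$, $\lambda=\log(1/q)$ and $m=2\lfloor D/4\rfloor$. For large $C$,
$$q\le\tfrac1{64},\qquad mq\ge50k,\qquad\lambda\le\log D\le\ell/4.$$
Draw a $K\times K$ matrix $X$ with independent Bernoulli$(q)$ entries. On the arm set $[K]$, define, for $\theta\in[K]$,
$$f_\theta(\theta)=b,\qquad f_\theta(a)=\Delta X_{\theta a}\quad(a\ne\theta).$$

For $S\subseteq[K]$, let $G_S$ be the graph that joins two distinct row indices when their rows differ in at most $k+2$ columns of $S$.

A *pattern* $\tau$ prescribes bits in some columns. Its cost $c(\tau)$ charges $\lambda$ for each one and $\log(1/(1-q))$ for each zero. Let $\Theta_\tau$ be the set of indices of rows that match $\tau$.

**Lemma D.2.** *Some matrix $X$ has both of the following properties.*

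*(i) If $|S|=m$, then $G_S$ contains no forest with $m/2$ edges.*

*(ii) If $c(\tau)\le\ell/2$, then $\frac12Ke^{-c(\tau)}\le|\Theta_\tau|\le2Ke^{-c(\tau)}$.*

*Proof.* For (i), fix $S$ and a forest with $m/2$ edges. Expose the rows of each tree outward from a root. A new row differs from its parent independently in each column, with probability at least $q$. Since $k+2\le mq/2$, each edge is present with conditional probability at most $e^{-mq/8}$. There are at most $K^{2m}$ choices of $S$ and the forest. Thus (i) fails with probability at most
$$\exp(2m\ell-50km/16)\le e^{-m\ell}.$$

For (ii), each bit costs at least $q$. The relevant patterns thus involve at most $\ell/(2q)\le D$ columns, and there are at most $(2K+1)^D$ of them. Each $|\Theta_\tau|$ is binomial with mean $Ke^{-c(\tau)}\ge e^{\ell/2}/2$. By Chernoff's inequality, (ii) fails with probability at most
$$2(2K+1)^D\exp(-e^{\ell/2}/16).$$
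This is below $1/2$ because $\ell\ge C\log D$. ∎

Fix such a matrix.

**Lemma D.3.** *The class $\{f_\theta\}$ has Eluder dimension at most $D$ at every scale.*

*Proof.* Suppose that $a_1,\dots,a_{2m}$ is an $\varepsilon'$-independent sequence, with witnesses $(\theta_i,\theta_i')$. Its arms are distinct, and $\varepsilon'<b$. Let $S=\{a_1,\dots,a_m\}$.

For $i>m$, the witnesses have squared distance less than $b^2\le k\Delta^2$ on $S$. Each column of $S\setminus\{\theta_i,\theta_i'\}$ in which their rows differ contributes $\Delta^2$. Hence $\{\theta_i,\theta_i'\}$ is an edge of $G_S$.

If $\varepsilon'\ge\Delta$, the disagreement at $a_i$ forces $a_i\in\{\theta_i,\theta_i'\}$. Then $G_S$ has at least $m$ non-isolated vertices, so a spanning forest has at least $m/2$ edges.

If $\varepsilon'<\Delta$, each witness pair agrees exactly on all earlier arms. Suppose these $m$ edges contained a repetition or a cycle, and let $i$ be its earliest index. The other edges would force $f_{\theta_i}(a_i)=f_{\theta_i'}(a_i)$, which is false. So the $m$ edges form a forest.

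Both cases contradict (i). Since $2m\le D$, the lemma follows. ∎

### D.2 Proof of Proposition D.1

Write $H^2=H^2(P_0,P_1)$ and $\iota=64q\lambda H^2$.

*Information in one pull.* Suppose a bit equals one with probability $\pi\le32q$, and we observe a sample from $P_0$ or $P_1$ accordingly. We claim that the mutual information is at most $\iota$.

We use the following inequality [BM98, Lemma 5]: if $dP/dP'\le B$, then $\mathrm{KL}(P\|P')\le(2+\log B)H^2(P,P')$. Take $P'=(1-32q)P_0+32qP_1$. Convexity gives $H^2(P_0,P')\le32qH^2$ and $H^2(P_1,P')\le H^2$. The mutual information is therefore at most
$$(1-\pi)\mathrm{KL}(P_0\|P')+\pi\,\mathrm{KL}(P_1\|P')\le32qH^2\Big(4+\log2+\log\frac1{32q}\Big)\le\iota.$$

*Reference experiment.* Draw $\theta$ uniformly from $[K]$. By conditioning on its random seed, we may assume that the learner is deterministic. In the reference experiment, every arm $a$, including $a=\theta$, has law $P_{X_{\theta a}}$. The true and reference experiments agree until arm $\theta$ is first selected.

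Run the reference experiment for
$$T_0=\min\{T,\lfloor\ell/(64\lambda\iota)\rfloor\}$$
rounds. Since $q\lambda^2\le1$ and $H^2\le2$, the argument of the floor is at least one for large $C$.

*An observer.* An observer sees the learner's history and some extra bits, which form a pattern $\tau$. Just before a pull of arm $a$, we reveal $X_{\theta a}$ to the observer if it is not yet revealed and its posterior probability $\pi$ of being one is at least $32q$. The observer stops as soon as $c(\tau)>\ell/4$.

Let $\mu$ be the observer's posterior on $\theta$, and define
$$\Phi=\mathrm{KL}\big(\mu\,\|\,\mathrm{Unif}(\Theta_\tau)\big)\ge0.$$
Initially $\Phi=c(\tau)=0$. We track the potential $\Phi+c(\tau)/(2\lambda)$.

Before a reveal, $c(\tau)\le\ell/4$, so either extension of $\tau$ costs at most $\ell/2$. By (ii), the fraction $q'$ of rows in $\Theta_\tau$ with a one in column $a$ satisfies $q'\le4q\le\pi/8$. By the chain rule, the reveal decreases $\Phi$ in expectation by
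$$\mathrm{KL}(\mathrm{Ber}(\pi)\|\mathrm{Ber}(q'))\ge\pi\log8-\pi\ge\pi.$$
It increases $c(\tau)$ in expectation by at most $\pi\lambda+2q\le2\pi\lambda$. So a reveal does not increase the expected potential.

A pull increases $\Phi$ in expectation by the conditional mutual information between $\theta$ and the reward. This is zero if the arm's bit has been revealed, and at most $\iota$ otherwise. At the end of the process, therefore,
$$\mathbb E\Big[\Phi+\frac{c(\tau)}{2\lambda}\Big]\le\iota T_0\le\frac{\ell}{64\lambda}.$$
In particular, $\mathbb E\Phi\le\ell/64$ and $\mathbb Ec(\tau)\le\ell/32$. By Markov's inequality, the observer stops early with probability at most $1/8$.

*Finding the good arm.* If the observer does not stop early, (ii) gives $|\Theta_\tau|\ge e^{3\ell/4}/4\ge Te^{\ell/2}$. The set $S$ of pulled arms then has mass at most $e^{-\ell/2}$ under $\mathrm{Unif}(\Theta_\tau)$. Data processing yields $\Phi\ge\mu(S)\ell/2-\log2$. Consequently,
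$$\Pr(\theta\in S)\le\frac18+\frac{2(\mathbb E\Phi+\log2)}{\ell}\le\frac14.$$

In the true experiment, the learner thus avoids arm $\theta$ for $T_0$ rounds with probability at least $3/4$. Each such round costs at least $b-\Delta\ge b/2$. The expected regret is at least $3bT_0/8$. Substituting $q$ and $\iota$, and using $\lambda\le\log D$, proves the proposition. ∎

### D.3 Proof of Theorem 2

Let $P$ be the noise law, and choose $x\in(0,1]$ attaining at least half of the supremum in $\mathfrak R$. Shifts larger than $1/3$ have the maximal Hellinger distance, and $x/\sqrt\ell\le1/3$. We can therefore choose $\Delta\in[x/\sqrt\ell,1/3]$ with
$$H^2(P,P^\Delta)\le2\psi(x/\sqrt\ell).$$

Set $k=\ell$ and $b=\max\{2\Delta,x/2\}\le2/3$. Then $2\Delta\le b\le\sqrt k\,\Delta$. Let $P_0,P_1,P_2$ be the shifts of $P$ by $1/6$, $1/6+\Delta$ and $1/6+b$. All three are supported in $[0,1]$.

Adding a positive constant to a nonnegative reward raises its CPT value by that constant, because $w(1)=1$. So Proposition D.1 applies. The mean class $\{1/6+f_\theta\}$ has the required complexities, and $b\ge x/2$ gives the bound. ∎

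### D.4 Lower bound in Theorem 4

A Bernoulli$(p)$ reward has value $w(p)$. Take $P_0=\mathrm{Ber}(0)$ if $\gamma\le1/2$, and $P_0=\mathrm{Ber}(1/2)$ otherwise.

We have $w(p)\asymp p^\gamma$ near zero and $w'(1/2)>0$. Hence, for small $\Delta$, there is a Bernoulli law $P_1$ with value $\mathcal V(P_0)+\Delta$ and $H^2(P_0,P_1)\le C_\gamma\Delta^{1/\beta}$.

Set
$$k=D/C,\qquad b=c_\gamma\min\{1,\sqrt k\,(\ell/T)^\beta\},\qquad\Delta=b/\sqrt k,$$
with $c_\gamma>0$ small. By continuity of $w$, some Bernoulli law $P_2$ has value $\mathcal V(P_0)+b$. Moreover, $H^2(P_0,P_1)\le C_\gamma\ell/T$.

Apply Proposition D.1, with value class $\{\mathcal V(P_0)+f_\theta\}$. The regret is at least a constant multiple of $bT/\log^2D$, which is the claimed rate. ∎

## E Omitted Proofs from Section 5

*Proof of Corollary 5.* The Kolmogorov distance between two noise candidates at arm $a$ is a constant multiple of $|\langle u-u',\phi(a)\rangle|$. Bounded linear classes in dimension $d'$ have Eluder dimension and entropy $O(d'\log T)$ at scales polynomial in $1/T$ [RVR13]. The noise terms in Theorem 3 are therefore $\widetilde O(d'\sqrt T)$ when $d'\le T$. The corollary is trivial when $d'>T$.

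(a) Substitute $D,\ell=O(d\log T)$ in Theorem 3.

(b) Under the stated conditions, [DBG26] shows that $\dim_E(\mathcal F,\varepsilon)=\widetilde O(\varepsilon^{-d/\nu})$. Use the estimators of Appendix C.3, and at each scale take the admissible pair $\ell=D=\widetilde O(\varepsilon^{-d/\nu})$. Then
$$Q_1(x/4)=\widetilde O\big(x^{-1-3d/(2\nu)}\big).$$
Its contribution to Proposition B.1 is $\widetilde O(T^{3d/(2\nu+3d)})$.

For the other exponent, add a preliminary phase. The Matérn RKHS is norm-equivalent to the Sobolev space of order $\nu+d/2$. For a regular grid $\mathcal G_\eta$ of sufficiently small mesh $\eta$, the sampling inequality [ALT07] gives
$$\|g\|_\infty\le C\Big(\eta^\nu\|g\|_{\rm RKHS}+\max_{a\in\mathcal G_\eta}|g(a)|\Big).$$

Set $x=T^{-\nu/(2\nu+d)}$ and $\eta=x^{1/\nu}$. Pull each grid arm $\widetilde O(1/x)$ times, so that with probability $1-\delta/2$ all the mean estimates of Appendix C.3 are accurate to $x$. This takes $\widetilde O(x^{-1-d/\nu})=\widetilde O(xT)$ rounds.

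The functions in $\mathcal F$ that are within $x$ of all these estimates form a class of uniform diameter at most $C'x$. For this class, $D=\ell=1$ is admissible at all scales above $C'x$. Run `RPCB` on it with confidence $\delta/2$, and apply Proposition B.1 with $x_0$ equal to the larger of $4C'x$ and its value in Appendix C.3. The total regret is $\widetilde O(xT+d'\sqrt T)$, and $xT=T^{(\nu+d)/(2\nu+d)}$.

Use the first procedure when $\nu\ge d/2$ and the second otherwise. ∎
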